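# Minimax Rates for Frobenius-Norm-Constrained ReLU Networks: Depth Saturates at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay controls the product of the Frobenius norms of the layers of a ReLU network. This paper determines the metric entropy of the resulting function class, up to logarithmic factors, for unrestricted width, every fixed depth and every input dimension $h\ge3$. The entropy at scale $\varepsilon$ is $\varepsilon^{-h/s}$, where $s=(h+3)/2$ at depth two, as was known, and $s=h/2+6/(h+3)$ at every depth from three on. Thus the third layer changes the exponent and no later layer does. We deduce regression bounds that match in both the sample size and the norm, and the optimal rate for approximating Hölder functions. We also obtain the sharp comparison between the neural net distance and the Wasserstein distance, whose exponent stops improving at depth four.

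## 1 Introduction

The capacity of a very wide network is governed by the size of its weights, and the usual control is weight decay. For a ReLU network of depth $d$, bounding the sum of squared weights is equivalent to a constraint [16]

$$\|\mathbf w_d\|\prod_{i=1}^{d-1}\|\mathbf W_i\|_F\le M. \tag{1}$$

The statistical cost of (1) is understood at depth two. On a bounded domain in $\mathbb R^h$, the unit ball has metric entropy of order $\varepsilon^{-2h/(h+3)}$ [20], which determines the minimax regression rate [17]. Siegel and Xu [21] single out the corresponding theory for deeper networks as a major open problem. For $d\ge3$, Rademacher complexity and path-norm arguments give an upper bound of order $\varepsilon^{-2}$ [4, 10, 15], while the lower bound in [15] is inherited from depth two. Two questions remain: (a) What is the true exponent for deep networks satisfying (1)? (b) Does each additional layer increase it? This paper answers both for $h\ge 3$.

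Our setting follows the work of Ji and Liang [11] on estimating the neural net distance [1] from samples. Following [10], they remove one Frobenius-bounded layer at a time by viewing the squared row norms as a probability vector over neurons. They carry a squared quantity through this peeling, so that depth and dimension contribute additively, and they match the result with an explicit witness network.

Our bound on covering numbers also removes one layer at a time. Their peeling replaces the average over neurons by its largest term, whereas we keep the probability vector and sample from it. The vector is the same for every readout of the layer, so a single sample serves many readouts at once. As a result, the costs of successive layers add and the exponent does not compound.

### 1.1 Our Contribution

Define

$$s_2=\frac{h+3}{2},\qquad s_3=\frac h2+\frac{6}{h+3},\qquad s_4=\frac h2+\frac{24}{h^2+3h+12}. \tag{2}$$

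All statements below hold up to logarithmic factors.

- In Section 3.1, we show that three layers give entropy at least $\varepsilon^{-h/s_3}$. The witness networks multiply rapidly oscillating univariate functions by a slowly varying envelope, and all of them share one first layer.

- In Section 3.2, we prove our main result: the entropy is at most $\varepsilon^{-h/s_3}$ at **every** depth, even in the uniform norm. The proof, outlined in Section 3.4, has two main ingredients.
  - A peeling inequality for tuples of functions that are read out from a common layer.
  - An entropy bound for such tuples that reproduces itself from one depth to the next.

- In Section 3.3, we derive the minimax regression rate and the optimal approximation rate, both governed by $s_3$ for all $d\ge3$. We also show that a neural net distance of $t$ certifies a Wasserstein distance of $t^{1/s_4}$, and no better, for all $d\ge4$.

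### 1.2 Related Work

**Shallow networks.** Sharp entropy, regression and approximation results at depth two appear in [2, 14, 17, 20, 24]. Our depth-two statements are known and serve as base cases.

**Deep networks with norm constraints.** Deep analogues of the shallow function spaces are studied in [4, 9, 15]. Nakhleh and Nowak [15] prove that depth saturates at two when $h=1$, and leave a gap between the entropy exponents for multivariate inputs. Jiao, Wang and Yang [12] give nonmatching bounds for approximating Hölder functions under a constraint on the $\ell_1$ norms of rows. Parkinson et al. [18] separate depths two and three under weight decay as the dimension grows. A recent preprint [26] announces a depth separation for norm-constrained ReLU networks. We have not examined its statements, so we claim no priority for the gain from depth two to depth three taken alone.

**Discriminative power.** Zhang et al. [25] bound the bounded-Lipschitz distance in terms of neural net distances through approximation rates. We identify the optimal exponent under (1).

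**Techniques.** We use Maurey's sampling method [19] in a multiscale form similar to [6], and the approximation of convex functions by tangent planes from [5, 8]. Viewing each layer as defining a kernel space follows [7, 22]. Using one sample of features for a whole kernel ball appears in [3]. The Radon transform argument in Lemma 2(ii) is that of [13].

### 1.3 Notations

Throughout, $h\ge3$, $\Omega=[0,1]^h$ and $\sigma(t)=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$. Constants $c,C>0$ depend only on $h$, $d$ and, where present, the smoothness $\beta$.

We write $A\lesssim B$ if $A\le C\log^C(2+Z)\,B$, where $Z$ is the product of those of $1/\varepsilon,1/\eta,1/t,n,M,N,J$ that are in use. We write $A\approx B$ if $A\lesssim B\lesssim A$. The quantity $H_p(\mathcal G,\varepsilon)$ is the logarithm of the $\varepsilon$-covering number of $\mathcal G$ in $L^p(\Omega)$.

## 2 Preliminaries and Problem Formulations

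### 2.1 Frobenius-Norm-Constrained Networks

Let $\mathcal N_d$ consist of the functions

$$\mathbf x\longmapsto \mathbf w_d^T\sigma\big(\mathbf W_{d-1}\sigma(\cdots\sigma(\mathbf W_1\tilde{\mathbf x}))\big),\qquad \tilde{\mathbf x}=(\mathbf x,1),$$

with arbitrary finite widths, $\|\mathbf W_i\|_F\le1$ and $\|\mathbf w_d\|\le1$. The constant input coordinate carries the biases, and $\mathcal N_1$ consists of affine functions. Every member of $\mathcal N_d$ is $1$-Lipschitz and bounded by $\sqrt{h+1}$ on $\Omega$.

Let $\mathcal F_d$ be the closure of $\mathcal N_d$ in $C(\Omega)$, and let $\mathcal C_d$ be its closed convex hull. By homogeneity, $M\mathcal F_d$ is the closure of the class defined by (1). The identity $f=\sigma(f)-\sigma(-f)$ gives $\mathcal F_d\subseteq2\mathcal F_{d+1}$.

### 2.2 Minimax Problems

**Regression.** We observe $n$ i.i.d. copies of $(X,Y)\in\Omega\times[-2,2]$. The regression function $f^*(X)=\mathbb E[Y|X]$ lies in $\mathcal G=\{f\in M\mathcal F_d:\|f\|_\infty\le1\}$. The minimax risk over all such laws $P$ is

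$$\mathcal R_d(n,M)=\inf_{\hat f}\sup_P\ \mathbb E\|\hat f-f^*\|_{L^2(P_X)}^2 .$$

**Approximation.** For the unit Hölder ball $\mathcal H^\beta$ on $\Omega$, let

$$\mathcal A_d(\beta,M)=\sup_{f\in\mathcal H^\beta}\inf_{g\in M\mathcal F_d}\|f-g\|_\infty .$$

**Discrimination.** The neural net distance is $d_{\mathcal F_d}(\mu,\nu)=\sup_{f\in\mathcal F_d}|\int f\,\mathrm d(\mu-\nu)|$. With $d_W$ the Wasserstein-1 distance between probability measures on $\Omega$, let

$$\omega_d(t)=\sup\{d_W(\mu,\nu):d_{\mathcal F_d}(\mu,\nu)\le t\}.$$

We write $s(d)=s_{\min\{d,3\}}$, $\bar s(d)=s_{\min\{d,4\}}$ and $\alpha_k=h/s_k$. Direct calculation from (2) gives

$$s_{k+1}=h/2+2-\alpha_k\ \ (k=2,3),\qquad s_2>s_3>s_4>2,\qquad 1\le\alpha_2<\alpha_3<\alpha_4<2. \tag{3}$$

## 3 Main Results

### 3.1 Entropy Lower Bound

**Theorem 1.** *For every $d\ge2$ and $0<\varepsilon\le c$,*

$$H_1(\mathcal F_d,\varepsilon)\gtrsim\varepsilon^{-h/s(d)},\qquad H_1(\mathcal C_d,\varepsilon)\gtrsim\varepsilon^{-h/\bar s(d)}.$$

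The proof is in Appendix A. It shows that every bounded trigonometric polynomial of degree $N$ is a uniform limit of three-layer networks of norm $\lesssim N^{s_3}$.

### 3.2 Peeling-based Upper Bound

**Theorem 2.** *For every $d\ge2$ and $0<\varepsilon\le1$,*

$$H_\infty(\mathcal F_d,\varepsilon)\lesssim\varepsilon^{-h/s(d)},\qquad H_\infty(\mathcal C_d,\varepsilon)\lesssim\varepsilon^{-h/\bar s(d)}.$$

Together, Theorems 1 and 2 determine both entropy exponents in every $L^p$, $1\le p\le\infty$.

### 3.3 Optimal Rates and Discussions

The following corollaries hold for every $d\ge2$, with $s=s(d)$. They are proved in Appendix C.

**Corollary 1 (regression).** *For $1\le M\le n^{s/h}$,*

$$\mathcal R_d(n,M)\approx M^{\frac{2h}{2s+h}}\,n^{-\frac{2s}{2s+h}},$$

*and least squares over $\mathcal G$ attains this rate.*

**Corollary 2 (approximation).** *For $0<\beta<s$ and $M\ge1$, we have $\mathcal A_d(\beta,M)\approx M^{-\beta/(s-\beta)}$.*

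**Corollary 3 (discrimination).** *For $0<t\le1$, we have $\omega_d(t)\approx t^{1/\bar s(d)}$.*

We make the following remarks.

- At every depth $d\ge3$, the exponent of $1/n$ in Corollary 1 is $(h^2+3h+12)/(2h^2+6h+12)$. It lies strictly between the value $1/2$ given by Rademacher complexity and the shallow value $(h+3)/(2h+3)$. For $h=3$ it is $5/8$.

- For $h>2\beta$, the argument of [12] gives the approximation lower bound $M^{-2\beta/(h-2\beta)}$. Corollary 2 shows that no fixed depth attains this rate under (1).

- For $d\ge4$, the convex hull $\mathcal C_d$ has a strictly larger exponent than $\mathcal F_d$. Hence the first bound in Theorem 2 cannot follow from an argument that passes to the convex hull, as path-norm arguments do.

- The estimation bounds of [11] have the same form for Frobenius constraints and for constraints on the $\ell_1$ norms of rows. At unrestricted width the latter class is convex, and by (4) below its closure contains $(h+1)^{-1/2}\mathcal C_d$. The two constraints therefore have different entropy exponents for all $d\ge4$.

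Saturation here concerns exponents. We do not claim that the classes $\mathcal F_d$ coincide, and our constants and powers of the logarithm depend on $d$.

### 3.4 Proof Outline for Theorem 2

The proof has three steps. The details are in Appendix B.

**Step 1: A layer as a probability vector.** Let $\mathbf z=\sigma(\mathbf W\mathbf z')$ be a layer with $\|\mathbf W\|_F\le1$ and nonzero rows $\mathbf r_i$. Put $\pi_i=\|\mathbf r_i\|^2$ and $u_i=\mathbf r_i^T\mathbf z'/\|\mathbf r_i\|$, and assign any remaining mass to the neuron $u=0$. For $\|\mathbf w\|\le1$, setting $\xi_i=w_i/\|\mathbf r_i\|$ gives

$$\mathbf w^T\mathbf z=\sum_i\pi_i\xi_i\sigma(u_i),\qquad \sum_i\pi_i\xi_i^2\le1. \tag{4}$$

Conversely, given unit readouts $u_i=\mathbf v_i^T\mathbf z'$ and a probability vector $\pi$, the layer with rows $\sqrt{\pi_i}\,\mathbf v_i$ realizes every function in (4). The vector $\pi$ does not depend on $\mathbf w$, and all the $u_i$ are readouts of the same $\mathbf z'$.

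**Definition 1.** Let $\mathcal U$ be a collection of subsets of $\mathcal N_{d-1}$, each containing $0$. The collection $\mathcal U^+$ consists of the sets

$$\Big\{\sum_i\pi_i\xi_i\sigma(u_i):\sum_i\pi_i\xi_i^2\le1\Big\},$$

where $(u_i)$ is a finite list from a single $\mathcal K\in\mathcal U$ and $\pi$ is a probability vector. For any collection $\mathcal U$, let $\mathcal E_{\mathcal U}(J,\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\bigcup_{\mathcal K\in\mathcal U}\mathcal K^J$ in the norm $\max_{j\le J}\|f_j\|_\infty$, with centers in that set.

Set $\mathcal U_1=\{\mathcal N_1\}$ and $\mathcal U_d=\mathcal U_{d-1}^+$. By (4) and its converse, $\mathcal N_d$ is the union of the members of $\mathcal U_d$.

**Step 2: A peeling inequality for tuples.**

**Theorem 3.** *Let $\mathcal U$ be as in Definition 1, let $J\ge1$, and let $0<\eta\le\delta^2\le1/4$. Put*

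$$\ell=\big\lceil\log_2(2J\sqrt{h+1}/\eta)\big\rceil,\qquad v(b)=\min\{b,\delta\}\min\{b,\delta^2\},\qquad m(b)=\big\lceil C\ell^3v(b)/\eta^2\big\rceil .$$

*Then*

$$\mathcal E_{\mathcal U^+}(J,C\ell\eta)\lesssim J\delta^{-h}+J\delta^3\eta^{-2}+\max_{\eta\le b\le\sqrt{h+1}}\mathcal E_{\mathcal U}\big(m(b),b/2\big). \tag{5}$$

The last term describes all earlier layers, and it is not multiplied by $J$.

**Step 3: A self-reproducing bound.**

**Theorem 4.** *For every $d\ge1$, $J\ge1$ and $0<\varepsilon\le1$,*

$$\mathcal E_{\mathcal U_d}(J,\varepsilon)\lesssim J\varepsilon^{-\alpha_2}+\big(\sqrt J/\varepsilon\big)^{\alpha_3}. \tag{6}$$

*For $d\le2$, the second term can be omitted.*

A single readout can have the larger exponent $\alpha_3$. However, many readouts of one layer cost only the shallow exponent $\alpha_2$ each, plus a shared overhead. The next layer therefore gains no more than it would on top of a shallow network.

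**Summary.** The bound for $\mathcal F_d$ is Theorem 4 with $J=1$. The bound for $\mathcal C_d$ follows from one more application of Theorem 3, in which the sampled neurons need not share a layer.

## 4 Conclusion

We determined the entropy exponent of Frobenius-norm-constrained ReLU networks at every fixed depth in every dimension $h\ge3$. The regression and approximation exponents saturate at depth three, and the discrimination exponent at depth four. We have not determined the logarithmic factors, the behavior when depth grows with $1/\varepsilon$, or the case $h=2$, where the inequality $\alpha_2\ge1$ used in our proof fails.

## References

1. S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
3. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
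4. A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
5. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
6. B. Carl, I. Kyrezi, A. Pajor. Metric entropy of convex hulls in Banach spaces. J. London Math. Soc., 1999.
7. Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. JMLR, 2024.
8. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
9. W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
10. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
11. K. Ji, Y. Liang. Minimax estimation of neural net distance. NeurIPS, 2018.
12. Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418.
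13. T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
14. J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Math., 1996.
15. J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
16. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
17. R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inform. Theory, 2023.
18. S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024.
19. G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
20. J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
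21. J. Siegel, J. Xu. Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997.
22. T. Suzuki. Fast generalization error bound of deep learning from a kernel perspective. AISTATS, 2018.
23. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
24. Y. Yang, D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. Constr. Approx., 2024.
25. P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. arXiv:1711.02771.
26. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.

## Appendix A: Proof of Theorem 1

### A.1 A Common First Layer

Let $r=\sqrt h+1$, and let $\kappa$ be the following law of $(\theta,b)$. The direction $\theta$ is uniform on the unit sphere with probability $1/2$, and uniform on the $h$ coordinate vectors otherwise. The bias $b$ is independent and uniform on $[-r,r]$. Define

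$$\|u\|_{(2)}=\inf\Big\{\|\xi\|_{L^2(\kappa)}:\ u(\mathbf x)=\int\xi(\theta,b)\,\sigma(\theta^T\mathbf x-b)\,\mathrm d\kappa\ \text{ on }\Omega\Big\}.$$

For $k=2,3$, let $\|\cdot\|_{(k+1)}$ be the gauge of the closed absolutely convex hull in $C(\Omega)$ of $\{\sigma(u):\|u\|_{(k)}\le1\}$.

**Lemma 1.** *The unit balls of $\|\cdot\|_{(2)}$, $\|\cdot\|_{(3)}$ and $\|\cdot\|_{(4)}$ lie in $C\mathcal F_2$, $C\mathcal F_3$ and $C\mathcal C_4$, respectively.*

*Proof.* Partition the support of $\kappa$ into small cells with masses $\kappa_l$ and representatives $(\theta_l,b_l)$. The first layer with rows $\sqrt{\kappa_l}(\theta_l,-b_l)$ has Frobenius norm at most $\sqrt{1+r^2}$.

Let $\bar\xi_l$ be the average of $\xi$ on cell $l$. The readout $(\sqrt{\kappa_l}\bar\xi_l)_l$ has norm at most $\|\xi\|_{L^2(\kappa)}$, and it approximates $u$ uniformly as the cells shrink. This proves the first inclusion.

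The same first layer serves every $u$. Hence the converse of (4), with $\pi_i=|a_i|$ and $\xi_i=\operatorname{sign}a_i$, approximates any $\sum_ia_i\sigma(u_i)$ with $\sum_i|a_i|\le1$ and $\|u_i\|_{(2)}\le1$. This proves the second inclusion. The third follows because $\sigma(u)\in\mathcal F_4$ whenever $u\in\mathcal F_3$. ∎

Let $\mathcal T_N$ be the real $1$-periodic trigonometric polynomials of degree at most $N$ in each variable.

**Lemma 2.** *The following bounds hold.*

*(i) For univariate $\varphi$, $\|\varphi(x_i)\|_{(2)}\le C\|\varphi\|_{C^2[-r,r]}$.*

*(ii) For $p\in\mathcal T_N$, $\|p\|_{(2)}\le CN^{s_2}\|p\|_\infty$.*

*(iii) For $k=2,3$, $\|u\|_{(k+1)}\le2\|u\|_{(k)}$. Moreover, if $\|u_i\|_\infty\le1$ for all $i$, then*

$$\|u_0u_1\cdots u_h\|_{(k+1)}\le C\Big(1+\sum_i\|u_i\|_{(k)}\Big).$$

*Proof.* Every compactly supported $\psi\in C^2(\mathbb R)$ satisfies

$$\psi(t)=\int\psi''(b)\sigma(t-b)\,\mathrm db. \tag{7}$$

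Let $\chi$ be a smooth cutoff supported in $(-r,r)$ and equal to $1$ on $[-\sqrt h,\sqrt h]$. Applying (7) to $\chi\varphi$ at the $i$-th coordinate direction gives (i).

For (ii), multiply $p$ by a fixed smooth cutoff equal to $1$ on $\Omega$, and call the result $g$. Bernstein's inequality for derivatives and interpolation give $\|g\|_{W^{s_2,2}}\le CN^{s_2}\|p\|_\infty$. Fourier inversion in polar coordinates gives

$$g(\mathbf x)=\int_{S^{h-1}}\varphi_\theta(\theta^T\mathbf x)\,\mathrm d\theta,\qquad\hat\varphi_\theta(t)=\tfrac12|t|^{h-1}\hat g(t\theta).$$

By Plancherel's theorem,

$$\int\|\varphi_\theta\|_{W^{2,2}(\mathbb R)}^2\,\mathrm d\theta\le C\int|\hat g(\mathbf y)|^2(1+\|\mathbf y\|)^{h+3}\,\mathrm d\mathbf y\le C\|g\|_{W^{s_2,2}}^2 .$$

Applying (7) to each $\chi\varphi_\theta$ proves (ii).

The first claim in (iii) follows from $u=\sigma(u)-\sigma(-u)$. For the second, use the polarization identity

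$$u_0\cdots u_h=\frac{1}{2^{h+1}(h+1)!}\sum_{e\in\{\pm1\}^{h+1}}e_0\cdots e_h\Big(\sum_ie_iu_i\Big)^{h+1}.$$

Apply (7) to a fixed $\psi$ equal to $t^{h+1}$ on $[-h-1,h+1]$. Constants have bounded norm by (i), so $\|\sigma(\sum_ie_iu_i-b)\|_{(k+1)}\le\sum_i\|u_i\|_{(k)}+C$ for $b$ in the support of $\psi$. ∎

### A.2 Witness Networks

**Lemma 3.** *For $k=2,3,4$ and $p\in\mathcal T_N$, we have $\|p\|_{(k)}\lesssim N^{s_k}\|p\|_\infty$.*

*Proof.* The case $k=2$ is Lemma 2(ii). Assume the claim for $k\in\{2,3\}$, and let $\|p\|_\infty\le1$.

For odd $K$, let $D_K(t)=\sin(\pi Kt)/(K\sin\pi t)$ be the Dirichlet kernel. We use the standard bound $\sum_{l=0}^{K-1}|D_K(t-l/K)|\le C\log(2K)$, and the identity $D_{QK}(t)=D_Q(Kt)D_K(t)$ for odd $Q$.

Let $K$ be the least odd integer with $K\ge N^{2/s_k}$, and let $Q$ be the least odd integer with $QK\ge2N+1$. Then $QK\le CN$. Write the points of the grid of mesh $1/(QK)$ as $\mathbf z^{a,l}=a/(QK)+l/K$, where $a\in\{0,\dots,Q-1\}^h$ and $l\in\{0,\dots,K-1\}^h$. Trigonometric interpolation on this grid gives

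$$p(\mathbf x)=\sum_a q_a(\mathbf x)\prod_{i=1}^hD_Q(Kx_i-a_i/Q),\qquad q_a(\mathbf x)=\sum_lp(\mathbf z^{a,l})\prod_{i=1}^hD_K(x_i-z_i^{a,l}).$$

Here $q_a\in\mathcal T_{(K-1)/2}$ and $\|q_a\|_\infty\lesssim1$. For independent Rademacher signs $\epsilon_{i,j}$, set

$$c_i(t)=\sum_{j=0}^{Q-1}\epsilon_{i,j}D_Q(Kt-j/Q),\qquad q=\sum_a\epsilon_{1,a_1}\cdots\epsilon_{h,a_h}\,q_a .$$

Then $p(\mathbf x)=\mathbb E[c_1(x_1)\cdots c_h(x_h)\,q(\mathbf x)]$.

Each $c_i$ has degree at most $CN$ and satisfies $\|c_i\|_\infty\lesssim1$. Lemma 2 therefore gives $\|c_i(x_i)\|_{(k)}\lesssim N^2$. By the induction hypothesis, $\|q\|_{(k)}\lesssim K^{s_k}\|q\|_\infty\lesssim N^2\|q\|_\infty$. Normalizing the factors and applying Lemma 2(iii), we obtain

$$\|p\|_{(k+1)}\lesssim N^2\,\mathbb E\|q\|_\infty .$$

Applying Khintchine's inequality $h$ times gives $(\mathbb E|q(\mathbf x)|^m)^{1/m}\le m^{h/2}(\sum_aq_a(\mathbf x)^2)^{1/2}$ for $m\ge2$. Up to logarithms, $\|q\|_\infty$ is bounded by the maximum of $|q|$ over the $K^h$ points $l/K$. Taking $m=2+h\log K$ yields $\mathbb E\|q\|_\infty\lesssim Q^{h/2}$. Hence

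$$\|p\|_{(k+1)}\lesssim N^{2+(h/2)(1-2/s_k)}=N^{s_{k+1}}. \qquad\blacksquare$$

### A.3 The Packing

Interpolate sign vectors on the grid of mesh $1/(2N+1)$ by members of $\mathcal T_N$. The Varshamov–Gilbert bound and Parseval's identity give at least $e^{cN^h}$ polynomials $p_\iota$ with

$$\|p_\iota\|_\infty\lesssim1,\qquad \tfrac12\le\|p_\iota-p_{\iota'}\|_{L^2}^2\le4\quad(\iota\ne\iota'). \tag{8}$$

Since $\|g\|_{L^1}\ge\|g\|_{L^2}^2/\|g\|_\infty$, their $L^1$ distances are $\gtrsim1$.

By Lemmas 1 and 3, multiplying by a factor $\approx N^{-s_k}$ puts all of them in $\mathcal F_2$, $\mathcal F_3$ or $\mathcal C_4$, for $k=2,3,4$ respectively. Choosing $N\approx\varepsilon^{-1/s_k}$ and using $\mathcal F_d\subseteq2\mathcal F_{d+1}$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We first note that every $f\in\mathcal N_d$ is a difference of two convex $1$-Lipschitz functions on $\mathbb R^h$. This is clear for $d=1$. It is preserved by the activation, because $\sigma(g-g')=\max\{g,g'\}-g'$. It is preserved by the sum in (4), because $\sum_i\pi_i|\xi_i|\le1$.

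Call $V$ *regular* if $V=g-g'$ with $g,g'$ convex and $2$-Lipschitz on $\mathbb R^h$. In particular, $\sigma(u)-\sigma(\tilde u)$ is regular for $u,\tilde u\in\mathcal N_{d-1}$.

In Sections B.1–B.3, the parameters are those of Theorem 3. We fix an $\eta$-dense set $\mathcal X\subset\Omega$ with $|\mathcal X|\le(C/\eta)^h$.

### B.1 Adapted Interpolation

**Lemma 4.** *There is a family $\mathcal P$ of linear maps on $\mathbb R^{\mathcal X}$, with $\log|\mathcal P|\le C\delta^{-h}\log(1/\delta)$, that has the following properties.*

*(i) Each $\Pi\in\mathcal P$ has norm at most $h+1$ on $\ell_\infty$, and depends only on the values of its argument at $C\delta^{-h}$ points.*

*(ii) Given finitely many regular $V_i$ and weights $a_i\ge0$ with $\sum_ia_i\le2$, there is $\Pi\in\mathcal P$ such that $R=I-\Pi$ satisfies, for all $\mathbf x\in\mathcal X$,*

$$\max_i|RV_i(\mathbf x)|\le C\delta,\qquad\sum_ia_i|RV_i(\mathbf x)|\le C\delta^2 .$$

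*Proof.* Write $V_i=g_i-g_i'$ and fix a subgradient selection for each of these convex functions. Put

$$\Psi(\mathbf x)=\|\mathbf x\|^2/2+\sum_ia_i(g_i+g_i')(\mathbf x),$$

shifted so that $\Psi(0)=0$, and let $\nabla\Psi$ be the corresponding sum of subgradients. For a convex $g$, let $\Delta_g(\mathbf x,\mathbf y)=g(\mathbf x)-g(\mathbf y)-\nabla g(\mathbf y)^T(\mathbf x-\mathbf y)\ge0$. Then

$$\Delta_\Psi(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|^2/2+\sum_ia_i(\Delta_{g_i}+\Delta_{g_i'})(\mathbf x,\mathbf y). \tag{9}$$

The set $\nabla\Psi(\mathcal X)$ lies in a ball of radius $C$. Hence there is $\mathcal Y\subseteq\mathcal X$ with $|\mathcal Y|\le C\delta^{-h}$ such that each $\mathbf x\in\mathcal X$ has some $\mathbf y\in\mathcal Y$ with $\|\nabla\Psi(\mathbf x)-\nabla\Psi(\mathbf y)\|\le\delta$. Strong convexity gives $\|\mathbf x-\mathbf y\|\le\delta$, and therefore

$$\Delta_\Psi(\mathbf x,\mathbf y)\le(\nabla\Psi(\mathbf x)-\nabla\Psi(\mathbf y))^T(\mathbf x-\mathbf y)\le\delta^2 .$$

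Take the affine tangents of $\Psi$ at the points of $\mathcal Y$, and round their coefficients to multiples of $\delta^2$. Assign each $\mathbf x\in\mathcal X$ to the first rounded tangent that is maximal at $\mathbf x$. The resulting partition is determined by the rounded coefficients, so at most $\exp(C\delta^{-h}\log(1/\delta))$ partitions can occur.

Rounding changes each tangent by at most $(h+1)\delta^2$ on $\Omega$. Thus

$$\Delta_\Psi(\mathbf x,\mathbf y)\le(2h+3)\delta^2\quad\text{whenever $\mathbf x$ is in the cell of $\mathbf y$}. \tag{10}$$

By (9), every cell has diameter at most $C\delta$.

In each cell, choose by a fixed rule points $\mathbf x_0,\dots,\mathbf x_k$, with $k\le h$, that span a simplex of maximal volume in the affine hull of the cell. By Cramer's rule, the barycentric coordinates of any point $\mathbf x$ in the cell satisfy $|\lambda_l(\mathbf x)|\le1$. Define $\Pi V(\mathbf x)=\sum_l\lambda_l(\mathbf x)V(\mathbf x_l)$, and let $\mathcal P$ consist of all maps obtained in this way. Property (i) follows.

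The first bound in (ii) holds because $V_i$ is $4$-Lipschitz. For the second, $R$ annihilates affine functions, so in the cell of $\mathbf y$,

$$|RV_i(\mathbf x)|\le\sum_{\mathbf x'\in\{\mathbf x,\mathbf x_0,\dots,\mathbf x_k\}}(\Delta_{g_i}+\Delta_{g_i'})(\mathbf x',\mathbf y).$$

Multiply by $a_i$, sum over $i$, and use (9) and (10). ∎

### B.2 One Sample for Many Readouts

**Lemma 5.** *Let $\pi$ be a probability vector, and let $V_i$ be regular with $\|V_i\|_\infty\le b$, where $b\ge\eta$. Suppose $\sum_i\pi_i\xi_j(i)^2\le A\le2$ for $j=1,\dots,J$. Then, for $m=m(b)$, there are indices $i_1,\dots,i_m$, weights $\xi_j'(t)$ with $|\xi_j'(t)|\le1/\eta$, and maps $\Pi_j\in\mathcal P$ such that, for all $j$,*

$$\frac1m\sum_t\xi_j'(t)^2\le A+\frac1\ell,\qquad \Big|(I-\Pi_j)\Big(\sum_i\pi_i\xi_j(i)V_i-\frac1m\sum_t\xi_j'(t)V_{i_t}\Big)\Big|\le C\eta\ \text{ on }\mathcal X .$$

*Proof.* For each $j$, apply Lemma 4 with $a_i=\pi_i\xi_j(i)^2$, and let $R_j=I-\Pi_j$. Combining its conclusions with $\|V_i\|_\infty\le b$ gives

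$$|R_jV_i(\mathbf x)|\le C\min\{b,\delta\},\qquad \mathbb E_{i\sim\pi}\big[\xi_j(i)^2|R_jV_i(\mathbf x)|\big]\le C\min\{b,\delta^2\}. \tag{11}$$

Write $v=v(b)$. Let $\Lambda=\min\{b,\delta^2\}/\eta$ and $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\le\Lambda\}$. Since $|\xi_j-\bar\xi_j|\le\xi_j^2/\Lambda$, the second bound in (11) gives

$$\mathbb E\big[|\xi_j(i)-\bar\xi_j(i)|\,|R_jV_i(\mathbf x)|\big]\le C\eta .$$

Draw $i_1,\dots,i_m$ independently from $\pi$, and set $\xi_j'(t)=\bar\xi_j(i_t)$. By (11), the variable $\bar\xi_j(i)R_jV_i(\mathbf x)$ is bounded by $Cv/\eta$ and has second moment at most $Cv$. By Bernstein's inequality, its sample mean deviates from its expectation by more than $\eta$ with probability at most $2\exp(-cm\eta^2/v)$.

The variable $\bar\xi_j(i)^2$ is bounded by $\Lambda^2\le v/\eta^2$ and has second moment at most $2v/\eta^2$. Its sample mean therefore exceeds $A+1/\ell$ with probability at most $\exp(-cm\eta^2/(v\ell^2))$.

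Since $\log(J|\mathcal X|)\le C\ell$, a union bound over $j$ and $\mathbf x$ completes the proof, provided the constant in $m(b)$ is large enough. ∎

### B.3 Proof of Theorem 3

Fix a tuple $f_j=\sum_i\pi_i\xi_j(i)\sigma(u_i)$, $j\le J$, with all $u_i$ in one $\mathcal K\in\mathcal U$. Let $b_k=2^{-k}\sqrt{h+1}$, and let $k^*\le\ell$ be the first index with $b_{k^*}<\eta$. We construct a short description of the tuple by nested sampling.

**The stages.** Stage $k$ consists of:

- a list of neurons $u_i\in\mathcal K$ with a probability vector $\pi$;
- approximations $\tilde u_i\in\mathcal N_{d-1}$ with $\|u_i-\tilde u_i\|_\infty\le b_k$;
- weights satisfying $\sum_i\pi_i\xi_j(i)^2\le1+k/\ell$ for all $j$.

Its remainders are

$$r_j^k=\sum_i\pi_i\xi_j(i)\big(\sigma(u_i)-\sigma(\tilde u_i)\big).$$

Stage $0$ uses the original data and $\tilde u_i=0$, so that $r_j^0=f_j$.

For $k<k^*$, apply Lemma 5 with $V_i=\sigma(u_i)-\sigma(\tilde u_i)$ and $b=b_k$. Write $m_k=m(b_k)$. The sampled tuple $(u_{i_t})_t$ belongs to $\mathcal K^{m_k}$. Choose a center $(\tilde u_t')_t$ within $b_k/2$ of it, from a fixed cover of log-cardinality $\mathcal E_{\mathcal U}(m_k,b_k/2)$.

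Stage $k+1$ consists of the sampled neurons with the uniform probability vector, the approximations $\tilde u_t'$ and the weights $\xi_j'$. All approximations used in a sampling step are fixed before that step, so Lemma 5 applies at every stage. On $\mathcal X$ we obtain

$$r_j^k=r_j^{k+1}+\frac1{m_k}\sum_t\xi_j'(t)\big(\sigma(\tilde u_t')-\sigma(\tilde u_{i_t})\big)+\Pi_jG_j^k+O(\eta), \tag{12}$$

where $G_j^k=r_j^k-m_k^{-1}\sum_t\xi_j'(t)V_{i_t}$. By the Cauchy–Schwarz inequality, $\|G_j^k\|_\infty\le C$ and $\|r_j^{k^*}\|_\infty\le2\eta$.

**The description.** For each $k<k^*$, record the following data.

1. The center $(\tilde u_t')_t$. This costs $\mathcal E_{\mathcal U}(m_k,b_k/2)$ in log-cardinality.
2. For $k\ge1$, the indices $i_t$ into the preceding list. This costs $m_k\log m_{k-1}$. For $k=0$ they are not needed, because $\tilde u_i=0$.
3. The weights $\xi_j'(t)$, rounded to multiples of $\eta$. This costs $\lesssim Jm_k$.
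4. The maps $\Pi_j$, and the values of $G_j^k$ at their interpolation points, rounded to multiples of $\eta$. This costs $\lesssim J\delta^{-h}$.

These data determine the second and third terms on the right of (12) to within $C\eta$. Summing (12) over $k$ shows that two tuples with the same description differ by at most $C\ell\eta$ on $\mathcal X$. The $f_j$ are $1$-Lipschitz, so the same bound holds on $\Omega$ with a larger constant.

One representative for each description is therefore a cover. Since $m_k\lesssim\delta^3/\eta^2$ and there are at most $\ell$ stages, (5) follows. ∎

### B.4 Proofs of Theorems 4 and 2

To reach accuracy $\varepsilon$ in (5), choose $\eta\approx\varepsilon$ with $C\ell\eta\le\varepsilon$, small enough that each $\delta$ below is at most $1/2$. Each choice below also satisfies $\delta\ge\eta^{1/2}$, because $s_k>2$.

We use three bounds on $v$, valid for all $b>0$ and $1\le\alpha\le2$:

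$$v(b)\le\delta^3,\qquad v(b)\le b^2,\qquad v(b)b^{-\alpha}\le\delta^{4-2\alpha}. \tag{13}$$

For the last one, the left side equals $b^{2-\alpha}$ when $b\le\delta^2$, and is at most $\delta^2b^{1-\alpha}$ otherwise.

**Proof of Theorem 4.** For affine functions, $\mathcal E_{\mathcal U_1}(J,\varepsilon)\lesssim J$. For $d=2$, take $\delta=\eta^{1/s_2}$. Then $\delta^3\eta^{-2}=\delta^{-h}$, and (5) gives $\mathcal E_{\mathcal U_2}(J,\varepsilon)\lesssim J\eta^{-\alpha_2}$.

Now assume (6) at depth $d-1$, and take

$$\delta=\min\big\{\eta^{1/s_2},\ (\sqrt J\eta)^{1/s_3}\big\}.$$

Since $\delta\le\eta^{1/s_2}$, we have $\delta^3\eta^{-2}\le\delta^{-h}$. Since $\delta\le(\sqrt J\eta)^{1/s_3}$, equation (3) gives

$$\delta^{4-2\alpha_2}\eta^{-2}=\delta^{2s_3-h}\eta^{-2}\le J\delta^{-h}.$$

By the induction hypothesis and (13),

$$\mathcal E_{\mathcal U_{d-1}}\big(m(b),b/2\big)\lesssim\frac{v(b)b^{-\alpha_2}}{\eta^2}+\Big(\frac{\sqrt{v(b)}}{b\eta}\Big)^{\alpha_3}\le J\delta^{-h}+\eta^{-\alpha_3}.$$

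Substituting into (5) yields

$$\mathcal E_{\mathcal U_d}(J,\varepsilon)\lesssim J\delta^{-h}+\eta^{-\alpha_3}\lesssim J\eta^{-\alpha_2}+J^{1-\alpha_3/2}\eta^{-\alpha_3}.$$

Since $\alpha_3\ge1$, we have $J^{1-\alpha_3/2}\le J^{\alpha_3/2}$. This proves (6) at depth $d$. ∎

**Proof of Theorem 2.** The bound for $\mathcal F_d$ is the case $J=1$ of Theorem 4.

For $\mathcal C_d$, apply Theorem 3 with $J=1$ and $\mathcal U=\{\mathcal N_{d-1}\}$. By (4), the union of the members of $\mathcal U^+$ is the convex hull of $\mathcal N_d$. For $d=2$, this is the computation already made for $\mathcal U_2$.

For $d\ge3$, let $k=\min\{d-1,3\}$. Covering the neurons separately gives $\mathcal E_{\mathcal U}(m,b/2)\lesssim mb^{-\alpha_k}$. Take $\delta=\eta^{1/s_{k+1}}$. By (3), (5) and (13),

$$H_\infty(\mathcal C_d,\varepsilon)\lesssim\delta^{-h}+\delta^3\eta^{-2}+\delta^{4-2\alpha_k}\eta^{-2}\le3\delta^{-h}\lesssim\varepsilon^{-h/s_{k+1}}. \qquad\blacksquare$$

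## Appendix C: Proofs of the Corollaries

We use two classical facts.

- **Jackson's theorem.** A periodic function of bounded $\beta$-Hölder norm is uniformly within $CN^{-\beta}$ of $\mathcal T_N$.
- **The Kolmogorov–Tikhomirov bound.** For $\varepsilon\le c$, we have $H_\infty(\mathcal H^\beta,\varepsilon)\ge c\varepsilon^{-h/\beta}$. The same bound with $\beta=1$ holds for the $1$-Lipschitz functions that vanish at the origin.

### C.1 Proof of Corollary 1

**Upper bound.** Let $g_f=(f(X)-Y)^2-(f^*(X)-Y)^2$, and let $P_n$ be the empirical measure. For $f,f'\in\mathcal G$,

$$Pg_f=\|f-f^*\|^2_{L^2(P_X)},\qquad Pg_f^2\le36Pg_f,\qquad |g_f-g_{f'}|\le6\|f-f'\|_\infty .$$

Let $\hat f$ be the least squares estimator, which exists because $\mathcal G$ is compact. Let $\bar f$ be its nearest point in a fixed uniform $\varepsilon$-net of $\mathcal G$. We have $P_ng_{\hat f}\le0$ and $Pg_{\bar f}\le2Pg_{\hat f}+2\varepsilon^2$. Therefore

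$$\tfrac12Pg_{\hat f}\le(P-P_n)(g_{\hat f}-g_{\bar f})+\big[(P-P_n)g_{\bar f}-\tfrac14Pg_{\bar f}\big]+\tfrac12\varepsilon^2 .$$

By Hoeffding's inequality and Dudley's entropy integral, the first term has expectation at most $Cn^{-1/2}\int_0^\varepsilon\sqrt{1+H_\infty(\mathcal G,u/2)}\,\mathrm du$. By Bernstein's inequality and a union bound, the bracket has expectation at most $C(1+H_\infty(\mathcal G,\varepsilon/2))/n$.

Theorem 2 gives $H_\infty(\mathcal G,u)\lesssim(M/u)^{h/s}$, where $h/s<2$. Taking $\varepsilon=M^{h/(2s+h)}n^{-s/(2s+h)}$ makes all three terms $\lesssim\varepsilon^2$.

**Lower bound.** Let $X$ be uniform, and let $Y\in\{-2,2\}$ have conditional mean $f(X)$. For $|f|,|f'|\le1$, the Kullback–Leibler divergence between the $n$-sample laws is at most $Cn\|f-f'\|_{L^2}^2$.

Take $N=\lceil(M^2n)^{1/(2s+h)}\rceil$, so that $N^h\le Cn$. Consider the functions $\gamma p_\iota$ from (8), with $\gamma=\sqrt{N^h/n}/L$ and $L=C\log^C(2+nM)$. For $C$ large enough, Lemmas 1 and 3 place them in $\mathcal G$. Their pairwise divergences are then at most $1/16$ of the logarithm of their number, and their $L^2$ distances are at least $\gamma/\sqrt2$.

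Fano's inequality [23, Theorem 2.5] gives $\mathcal R_d(n,M)\ge c\gamma^2$, which is the stated rate. ∎

### C.2 Proof of Corollary 2

**Upper bound.** Given $f\in\mathcal H^\beta$, extend $f(2\,\cdot)$ from $[0,1/2]^h$ to a periodic function of bounded Hölder norm. Let $p_j\in\mathcal T_{2^j}$ be its Jackson approximants. Apply Lemma 3 to $p_0$ and to the differences $p_i-p_{i-1}$. For $N=2^j$ and $\beta<s_k$, this gives

$$\|p_j\|_{(k)}\lesssim N^{s_k-\beta},\qquad \|f-p_j(\cdot/2)\|_\infty\le CN^{-\beta}. \tag{14}$$

Halving the input preserves $\mathcal F_d$ and $\mathcal C_d$. Lemma 1 with $k=\min\{d,3\}$ and $N\approx M^{1/(s-\beta)}$ proves the upper bound.

**Lower bound.** Suppose $\mathcal A_d(\beta,M)<\varepsilon\le c$. Then any $\varepsilon$-net of $M\mathcal F_d$ is a $2\varepsilon$-net of $\mathcal H^\beta$. Theorem 2 gives $\varepsilon^{-h/\beta}\lesssim(M/\varepsilon)^{h/s}$, and hence $\varepsilon\gtrsim M^{-\beta/(s-\beta)}$. ∎

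### C.3 Proof of Corollary 3

Write $\bar s=\bar s(d)$. The neural net distance is unchanged when $\mathcal F_d$ is replaced by $\mathcal C_d$.

**Upper bound.** Apply (14), with $\beta=1$ and $k=\min\{d,4\}$, to each $1$-Lipschitz $f$ with $f(0)=0$. Kantorovich duality gives

$$d_W(\mu,\nu)\lesssim N^{-1}+N^{\bar s-1}d_{\mathcal F_d}(\mu,\nu).$$

Choosing $N\approx t^{-1/\bar s}$ yields $\omega_d(t)\lesssim t^{1/\bar s}$.

**Lower bound.** Put $\varepsilon=\omega_d(t)$. We may assume $\varepsilon\le c$. Every signed measure $\zeta$ of total mass zero and total variation $\|\zeta\|_{TV}\le2$ is a difference of two probability measures. By homogeneity, every $1$-Lipschitz $f$ and every $\zeta$ of total mass zero therefore satisfy

$$\int f\,\mathrm d\zeta\le\varepsilon\|\zeta\|_{TV}+\frac\varepsilon t\sup_{g\in\mathcal C_d}\int g\,\mathrm d\zeta .$$

By the Hahn–Banach theorem, $f$ belongs to the closed convex set

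$$(\varepsilon/t)\,\mathcal C_d+\{g:\|g\|_\infty\le\varepsilon\}+\{\text{constants}\}.$$

Take a $t$-net of $\mathcal C_d$, multiply it by $\varepsilon/t$, and subtract from each element its value at the origin. The result is a $4\varepsilon$-net of the $1$-Lipschitz functions that vanish at the origin. Hence

$$c\varepsilon^{-h}\le H_\infty(\mathcal C_d,t)\lesssim t^{-h/\bar s},$$

which gives $\omega_d(t)\gtrsim t^{1/\bar s}$. ∎
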